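# Learning Equilibria under Every Payoff Perturbation

Claude

*Autonomous unpublished manuscript*

We study fictitious play in two-player games with privately observed, additive payoff shocks. Fudenberg and Kreps proved convergence for 2 × 2 games with a unique, completely mixed equilibrium. We determine how far their theorem extends. In a nondegenerate game, play approaches equilibrium under every smooth distribution of shocks if and only if the game is weighted zero-sum, weighted potential, supermodular, or of interaction rank one. In every other nondegenerate game, some distribution produces an attracting cycle. The rank condition covers all 2 × n games, and there convergence requires neither smoothness nor nondegeneracy nor isolated equilibria. *JEL* Classification Numbers: C72, C73.

## 1. Introduction

In Harsanyi's (1973) account of a mixed equilibrium, each player responds to a private payoff shock and only appears to randomize. In which games can such players be relied on to learn an equilibrium, when the analyst does not know how the shocks are distributed?

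Fudenberg and Kreps (1993, Proposition 8.1) gave the first answer: fictitious play converges almost surely in 2 × 2 games with a unique, completely mixed equilibrium. Kaniovski and Young (1995) and Benaïm and Hirsch (1999) treated other 2 × 2 games, the latter assuming countably many equilibria. Hofbauer and Sandholm (2002) proved convergence in zero-sum and potential games and, under a dimension restriction that Benaïm and Faure (2012) removed, in supermodular games. All of these are sufficient conditions. We add to them in two ways:

(1) We prove convergence in a further class, the games of *interaction rank at most one*, which contains every 2 × n game. With bounded densities, fictitious play converges to a single equilibrium even when there is a continuum of them.

(2) Our main result is that the list is then complete. In every other nondegenerate two-player game, of any size, some distribution of shocks makes play cycle forever with positive probability.

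The closest converse we know is due to Hofbauer and Hopkins (2005). They show that a mixed equilibrium is locally stable under all perturbed best response dynamics only if the game is equivalent to a zero-sum game. Their dynamics come from deterministic payoff penalties, a larger class than random shocks can generate. Ellison and Fudenberg (2000) study local stability under random shocks in 3 × 3 games. Local instability cannot account for our result: some of the games that cycle have only locally stable equilibria, whichever smooth distribution is used.

Section 2 sets out the model. Section 3 gives the convergence theorem and Section 4 the classification. The longer proofs are in the Appendix. Throughout, there are two players and shocks attach to a player's own actions. The classification, unlike the convergence theorem, excludes games with a vanishing cross difference.

## 2. Formulation

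Player 1 chooses one of $m\ge2$ rows and player 2 one of $n\ge 2$ columns. Their payoff matrices are $A$ and $B$. In an *augmentation* of the game, player $i$ privately observes a vector $\xi^i$ in each round, and $\xi^i(k)$ is added to the payoff from action $k$. The shocks are independent across players and i.i.d. over time, with absolutely continuous laws.

Let $C^i(v)$ be the distribution of the action that maximizes $v(k)+\xi^i(k)$. The map $C^i$ is continuous. The augmentation has *bounded densities* if each difference $\xi^i(k)-\xi^i(l)$, $k\neq l$, has a bounded density, in which case $C^i$ is Lipschitz. It is *smooth* if each $\xi^i$ has a continuous, strictly positive density and each $C^i$ is infinitely differentiable. A *Nash distribution* is a rest point of

$$\dot x=C^1(Ay)-x,\qquad \dot y=C^2(B^\top x)-y. \tag{2.1}$$

We write $\mathcal N$ for the set of Nash distributions.

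### Learning Rules

Let $(x_t,y_t)$ be the empirical frequencies of the actions in the first $t$ rounds, and let $\mathcal F_t$ record the actions and shocks in those rounds. Player $i$'s *intended behavior* $\pi^i_t$ is the law of the player's action in round $t+1$ given $\mathcal F_t$.

Following Fudenberg and Kreps, we call assessments *asymptotically empirical* if their distance from the opponent's empirical frequencies tends to zero along every history. Behavior is *asymptotically myopic* if the action in round $t$ is $\varepsilon_t$-optimal given the assessment and the current shock, where $\varepsilon_t\to0$. In *fictitious play*, actions are exactly optimal and assessments equal the empirical frequencies after an arbitrary first round. Adding initial weights changes the assessments by $O(1/t)$.

The probability that two actions are within $\varepsilon$ of a tie tends to zero with $\varepsilon$, uniformly in the assessment. Under any of these rules, therefore,

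$$\pi^1_t-C^1(Ay_t)\to0,\qquad x_{t+1}-x_t=\frac{\pi^1_t-x_t+M^1_{t+1}}{t+1}, \tag{2.2}$$

where $M^1$ is a bounded martingale difference sequence. By the strong law for martingales,

$$x_t-\frac1t\sum_{k<t}\pi^1_k\to0\quad\text{almost surely}. \tag{2.3}$$

The same statements hold for player 2.

### Interaction Matrices

A *switch* is a difference $\mathbf 1_k-\mathbf 1_l$ of two distinct unit vectors. For a switch $e$ of player 1 and a switch $f$ of player 2, define the cross differences

$$a(e,f)=e^\top Af,\qquad b(e,f)=e^\top Bf.$$

The *interaction rank* of the game is the larger of the ranks of the matrices $a$ and $b$. (It is not the rank of $A+B$.) Every 2 × n game has interaction rank at most one.

The game is *nondegenerate* if no entry of $a$ or $b$ is zero. This is the diagonal property of Monderer and Shapley (1996), imposed on each 2 × 2 subgame. The game is *supermodular* if the rows and columns can be ordered so that $a(e,f)>0$ and $b(e,f)>0$ for all upward switches $e$ and $f$.

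## 3. Global Convergence in Games of Interaction Rank One

**Proposition 3.1.** *Take any augmentation of any game of interaction rank at most one.*

*(a) If assessments are asymptotically empirical and behavior is asymptotically myopic, then almost surely the empirical frequencies and intended behavior approach $\mathcal N$, and their difference tends to zero.*

*(b) If the augmentation has bounded densities, then under fictitious play, with any initial weights, both converge almost surely to a single (random) point of $\mathcal N$.*

In the games of Fudenberg and Kreps, $\mathcal N$ is a singleton (their Lemma 8.2). Part (a) thus yields their conclusion without their Assumption 8.3 and for all of their general learning rules.

The proof reduces the process to the plane, as Berger (2005) does for unperturbed fictitious play in 2 × n games. Bravo and Faure (2015) and Liang et al. (2026) treat other learning rules in those games. We then use contraction of area, which is Bendixson's idea and was applied to 2 × 2 games by Benaïm and Hirsch (1999). Our vector field need not generate a flow, so we need a version of that argument for sequences. Let

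$$F(w,z)=\big(g^1(z)-w,\ g^2(w)-z\big).$$

**Lemma 3.2.** *Let $g^1,g^2$ be continuous, with $g^1$ of bounded variation. If a bounded sequence in $\mathbb R^2$ satisfies $Y_{t+1}-Y_t=(F(Y_t)+o(1))/(t+1)$, then $F(Y_t)\to0$.*

**Lemma 3.3.** *Let $g^1,g^2$ be Lipschitz. Let $Y_t$ be a bounded adapted process with*
$$Y_{t+1}-Y_t=\big(F(Y_t)+M_{t+1}+O(1/t)\big)/(t+1),$$
*where $M$ is a bounded martingale difference sequence and all bounds are deterministic. If $F(Y_t)\to0$ almost surely, then $Y_t$ converges almost surely.*

*Proof of Proposition 3.1.* Write $a(e,f)=(\gamma\cdot e)(\lambda\cdot f)$. Player 1's payoff differences depend on $y$ only through $z=\lambda\cdot y$. Thus $C^1(Ay)=c^1(z)$, where $c^1(z)=C^1(v+z\gamma)$ for a fixed vector $v$. For each value of the shock, a given action is uniquely optimal on an interval of values of $z$. Taking expectations, each coordinate of $c^1$ has variation at most 2. Similarly, $C^2(B^\top x)=c^2(w)$ with $w=\mu\cdot x$.

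Put $g^1=\mu\cdot c^1$, $g^2=\lambda\cdot c^2$, and $Y_t=(w_t,z_t)=(\mu\cdot x_t,\lambda\cdot y_t)$. By (2.2),
$$Y_{t+1}-Y_t=\big(F(Y_t)+M_{t+1}+o(1)\big)/(t+1).$$
The series $\sum_k M_{k+1}/(k+1)$ converges almost surely. Adding its tail to $Y_t$ gives a sequence to which Lemma 3.2 applies, so $F(Y_t)\to0$. If $F(w,z)=0$, then $(c^1(z),c^2(w))\in\mathcal N$. Hence intended behavior approaches $\mathcal N$.

The recursion now gives $\max_{t/K\le k\le t}|Y_k-Y_t|\to0$ for each fixed $K$. With (2.3), this shows that $x_t-c^1(z_t)\to0$ and $y_t-c^2(w_t)\to0$, proving (a). Under the hypotheses of (b), the $g^i$ are Lipschitz and the $o(1)$ term is $O(1/t)$, so Lemma 3.3 applies. ∎

## 4. The Class of Learnable Games

**Definition.** A game is *learnable* if, for every smooth augmentation, the empirical frequencies of fictitious play approach $\mathcal N$ almost surely. Intended behavior then does so as well.

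**Proposition 4.1.** *A nondegenerate two-player game is learnable if and only if at least one of the following holds:*

*(i) $b=ca$ for a constant $c$, so that the game is weighted zero-sum ($c<0$) or weighted potential ($c>0$);*

*(ii) the game is supermodular;*

*(iii) the game has interaction rank one.*

*If none holds, there are a smooth augmentation and a closed curve disjoint from $\mathcal N$ that, with positive probability, is the set of limit points of $(x_t,y_t)$. Almost surely on that event, intended behavior fails to converge. If the game has a completely mixed equilibrium, the augmentation can be chosen with $\mathbf E|\xi^1|$ and $\mathbf E|\xi^2|$ arbitrarily small.*

When $m,n\ge3$, conditions (i) and (iii) define null sets of payoffs. So almost every such game is learnable if and only if it is supermodular. Under the hypothesis of Fudenberg and Kreps, the answer is as follows.

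**Corollary 4.2.** *A nondegenerate game with a unique, completely mixed equilibrium is learnable if and only if it is weighted zero-sum. Otherwise convergence fails for some augmentations with arbitrarily small expected shocks.*

*Proof.* Weighted potential games and supermodular games have pure equilibria. If (iii) holds and $m\ge3$, player 1's equilibrium strategy can be moved slightly without changing player 2's payoff differences, which contradicts uniqueness. The case $n\geq3$ is symmetric. If $m=n=2$, then (i) holds. ∎

### Preliminaries

We use three published results about fictitious play in a smooth augmentation.

- In zero-sum and identical-interest games, $(x_t,y_t)$ approaches $\mathcal N$ almost surely (Hofbauer and Sandholm, 2002, Theorem 6.1).
- The same holds in supermodular games as defined above (Benaïm and Faure, 2012, Section 5).
- The limit set of $(x_t,y_t)$ is almost surely invariant under (2.1). It lies in a given attractor with positive probability if the basin contains an *attainable* point, that is, one whose every neighborhood is reached with positive probability at arbitrarily late dates (Benaïm, 1999, Theorems 5.7 and 7.3).

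Fix a nondegenerate game and put $\rho(e,f)=b(e,f)/a(e,f)$. A *block* consists of switches $e_1,e_2$ of player 1 and $f_1,f_2$ of player 2. Write $a_{jk}=a(e_j,f_k)$, and define $b_{jk}$ and $\rho_{jk}$ likewise. The block is *skew* if $\rho_{11}\rho_{22}\ne\rho_{12}\rho_{21}$. It is *odd* if $a_{11}a_{12}a_{21}a_{22}<0$.

**Lemma 4.3.** *If (i)–(iii) all fail, there is either a skew block with $\rho_{11}<0$ or an odd skew block with all $\rho_{jk}>0$.*

*Proof.* We first show that some block is skew. If not, $\rho(e,f)=\gamma(e)\gamma'(f)$ for some nonvanishing functions $\gamma,\gamma'$. Then $a$ and $b$ have equal rank, which is at least two.

Represent row $i$ by the point $P_i=((Af)_i)_f$, and write $\gamma_{ij}=\gamma(\mathbf 1_i-\mathbf 1_j)=\gamma_{ji}$. The points are distinct and not all collinear. Since $b(\cdot,f)$ is linear,
$$\gamma_{ij}(P_i-P_j)+\gamma_{jk}(P_j-P_k)+\gamma_{ki}(P_k-P_i)=0.$$
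For a noncollinear triple, the three coefficients must be equal. For a collinear triple, take $P_l$ off the line to get $\gamma_{ij}=\gamma_{il}=\gamma_{ik}$. So $\gamma$ is constant, and by symmetry so is $\gamma'$. This gives (i), a contradiction.

Suppose next that some $\rho(e_1,f_1)<0$. Then some block containing $e_1$ and $f_1$ is skew. Otherwise $\rho(e,f)=\rho(e,f_1)\rho(e_1,f)/\rho(e_1,f_1)$ for all $e,f$, and no block would be skew.

Finally, suppose that $\rho>0$ everywhere and that no odd block is skew. Call $e$ and $e'$ equivalent if $a(e,f)a(e',f)$ has the same sign for all $f$. If they are not equivalent, this sign splits the switches $f$ into two nonempty groups. Two switches from different groups form an odd block with $e,e'$, so they give the same value of $\rho(e,f)/\rho(e',f)$. Hence inequivalent rows of $\rho$ are proportional. With two or more equivalence classes, all rows would be proportional and no block would be skew.

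There is therefore one class, and no block is odd. Fix $f_0$ and order the rows by the entries of $Af_0$. Fix an upward switch $e_0$ and order the columns by the entries of $e_0^\top A$. For upward $e$ and $f$, the numbers $a(e,f_0)$, $a(e_0,f_0)$ and $a(e_0,f)$ are positive. So $a(e,f)>0$, and hence $b(e,f)>0$. This gives (ii), a contradiction. ∎

Say that a block *cycles* if there are $\delta>0$ and smooth nondecreasing functions $\varphi_j,\psi_k$ such that

$$\dot u_j=\varphi_j(a_{j1}v_1+a_{j2}v_2)-\delta u_j,\qquad \dot v_k=\psi_k(b_{1k}u_1+b_{2k}u_2)-\delta v_k\qquad(j,k=1,2) \tag{4.1}$$

has a nonconstant periodic orbit whose three nontrivial multipliers lie strictly inside the unit circle. By rescaling time and the functions, we may take $\delta=1$. The next two lemmas are proved in the Appendix.

**Lemma 4.4.** *An odd skew block with all $\rho_{jk}>0$ cycles.*

**Lemma 4.5.** *A skew block with $\rho_{11}<0$ cycles.*

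*Proof of Proposition 4.1.* Under (i), $B-cA$ is the sum of a row term and a column term. The first does not affect player 2's choices, and the second can be absorbed into that player's shock. Rescaling player 2's payoffs and shock then gives a zero-sum or identical-interest game. Sufficiency follows from the first two cited results and Proposition 3.1.

Now let (i)–(iii) fail. By Lemmas 4.3–4.5, some skew block cycles with $\delta=1$. Modify the functions away from the arguments used by the orbit, so that $\varphi_j=c_j+m_j\Phi_j$. Here $m_j\geq0$, and $\Phi_j$ is the smooth distribution function of a bounded random variable $\theta_j$.

Write $e_j=\mathbf 1_{i_j}-\mathbf 1_{l_j}$. Fix a completely mixed profile $(x^*,y^*)$, a large number $L$, and then a small $\kappa>0$. Define a random vector $\omega\in\mathbb R^m$ as follows.

- With probability $\kappa m_j$, for $j=1,2$, let $\omega(i_j)=0$ and $\omega(l_j)=\theta_j$, and let all other entries be $-L$.
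- With probability $\bar x(i)$, let $\omega=L\mathbf 1_i$, where $\bar x=x^*+\kappa\sum_j(c_je_j-m_j\mathbf 1_{l_j})$.

These probabilities sum to one and are nonnegative for small $\kappa$. If the $|\theta_j|$ and $\|v\|_\infty$ are below $L/3$, the maximizer of $v+\omega$ has distribution
$$x^*+\kappa\sum_je_j\,\varphi_j(e_j\cdot v).$$
Set $\xi^1=-Ay^*+\kappa(\omega+\nu N)$, where $N$ is an independent standard Gaussian vector. Construct $\xi^2$ in the same way. For $\nu>0$ the augmentation is smooth.

Use the coordinates $X=(x-x^*)/\kappa$ and $Y=(y-y^*)/\kappa$. On any ball fixed before $L$ was chosen, the field (2.1) converges in $C^1$, as $\nu\to0$, to
$$\dot X=\sum_je_j\varphi_j(e_j^\top AY)-X,\qquad \dot Y=\sum_kf_k\psi_k(X^\top Bf_k)-Y.$$
Skewness implies that $e_1,e_2$ are linearly independent, as are $f_1,f_2$. The subspace $X=\sum u_je_j$, $Y=\sum v_kf_k$ is invariant and carries the system (4.1), and the quotient by it contracts at rate one. The periodic orbit is thus hyperbolic and attracting in the whole space, so it persists for small $\nu$. For small $\kappa$ it lies in the interior of the strategy space. It contains no rest point.

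Every finite continuation of play has positive probability, so every point is attainable. By the third cited result, the limit set of $(x_t,y_t)$ equals the orbit with positive probability. By (2.3), intended behavior then cannot converge.

If $(x^*,y^*)$ is an equilibrium, the vectors $Ay^*$ and $B^\top x^*$ each have equal entries and can be dropped from the shocks. Then $\mathbf E|\xi^i|=O(\kappa)$. ∎

### The Intuition for the Proof of Lemma 4.5

Lemma 4.4 comes from destabilizing a rest point. That method is not always available for Lemma 4.5. Consider a 3 × 3 game whose cross differences, for upward switches between adjacent actions, are
$$a=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad b=-\begin{pmatrix}2+\gamma&1\\1&1\end{pmatrix},\qquad\gamma>0.$$
By Proposition 4.1 it is not learnable, however small $\gamma$ is.

In a smooth augmentation, the derivative of $C^i$ is a positive combination of the matrices $ee^\top$, where $e$ ranges over player $i$'s switches. In the basis of adjacent switches it is a positive definite matrix $L^i$ with positive entries. So $-L^1aL^2b^\top$ has positive entries and positive determinant, and its eigenvalues are real and positive. It follows that every eigenvalue of (2.1), at every Nash distribution, has real part $-1$.

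The cycle must therefore be built away from equilibrium. Because $\rho_{11}<0$, the switches $e_1,f_1$ interact as in matching pennies. When responses along them are steep, play rotates quickly around closed orbits like those of Fudenberg and Kreps, and the averaging of past play acts as weak friction. Skewness lets responses along $e_2,f_2$ feed energy into the rotation and offset that friction.

The difficulty is to make the resulting orbit stable. We give it two flat stretches, on each of which player 2's payoff difference along $f_1$ is constant. The slope of player 2's response at those two values can be changed greatly while the orbit barely moves. These two slopes are enough to place the multipliers.

### The Scope of Proposition 4.1

Unbounded shocks are not needed for the cycles. Smoothly truncating the Gaussian at a large radius preserves both the orbit and attainability, and gives the compact supports that Fudenberg and Kreps assume.

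The distribution that produces the cycle depends on the game, so the proposition does not classify games for a fixed family such as logit. When the constructed shocks are small, so is the cycle. Degenerate games of interaction rank two or more, and games with more players, remain unclassified.

## Appendix: Proofs Deferred from the Text

*Proof of Lemma 3.2.* The outward flux of $F$ through the boundary of a bounded polygonal region is $-2$ times its area. For smooth $g^i$ this is the divergence theorem, and the general case follows by uniform approximation. Suppose that the sequence has a limit point $p$ with $F(p)\neq0$.

Call a directed segment *$\varepsilon$-good* if it is a positive multiple of a vector that lies within $\varepsilon$ of $F$ at each point of the segment. Ignoring steps of zero length, all sufficiently late steps of the sequence are $\varepsilon$-good.

We first show that, for small $\varepsilon$, there is a simple closed polygon $\Gamma$ with $\varepsilon$-good edges that passes within $\varepsilon$ of $p$. Take a ball about $p$, of radius less than $\varepsilon$, on which $|F-F(p)|\le\varepsilon/4$. Start at a late point $Y_i$ very near $p$. Follow the sequence until the step sizes first sum to a number $s\geq s_0$, where $s_0>0$ is fixed and small enough to keep the sequence in the ball. The point $Y_j$ reached satisfies $|Y_j-Y_i-sF(p)|\le s\varepsilon/2$.

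Choose $k>j$ with $Y_k$ also very near $p$. If $Y_i$ and $Y_k$ are within $s_0\varepsilon/8$ of $p$, the segment from $Y_k$ to $Y_j$ is $\varepsilon$-good. It closes the path $Y_j,\dots,Y_k$. Subdivide this closed path at its self-intersections, and extract a directed cycle through $Y_j$ with no repeated vertex. The cycle is not a single segment traversed both ways, since $|F(Y_j)|>\varepsilon$. It is the required $\Gamma$.

For each $x$ with $F(x)\ne0$, take an open square $Q_x$ centered at $x$, with an axis along $F(x)$, on which $|F-F(x)|\le|F(x)|/20$. If $\varepsilon\le|F(x)|/20$, the edges of $\Gamma$ in $Q_x$ advance along that axis with slope at most $1/9$. So $\Gamma$ crosses any chord perpendicular to the axis in one direction only. Successive crossings of a chord by a simple closed curve alternate in direction, so there is at most one crossing. This has two consequences.

- The length of $\Gamma\cap Q_x$ is at most twice the side of $Q_x$.
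- For small $\varepsilon$, the interior $\Omega$ of $\Gamma$ contains a part of $Q_p$ of area at least $c_0=\operatorname{area}(Q_p)/4$.

Let $\mathcal K$ be a closed square containing the sequence, and let $Z$ be the zero set of $F$ in $\mathcal K$. It lies on a piece of the curve $w=g^1(z)$, which has finite length. So for small $h$ we can cover $Z$ by the interiors of $O(1/h)$ squares of side $h$, each meeting $Z$. Their union $U$ has bounded perimeter, and $\sup_U|F|\to0$ as $h\to0$. Fix $h$ so that $U$ misses $Q_p$ and $\int_{\partial U}|F|\le c_0$.

Finitely many $Q_x$ cover $\mathcal K\setminus\operatorname{int}U$. The length of $\Gamma\setminus\operatorname{int}U$ is therefore at most some $\ell$, for all small $\varepsilon$. The normal component of $F$ on $\Gamma$ is at most $\varepsilon$ in absolute value. The flux identity for $\Omega\setminus U$ gives $2c_0\le\varepsilon\ell+c_0$, which is false for small $\varepsilon$. ∎

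*Proof of Lemma 3.3.* The limit set of $Y_t$ is connected and consists of zeros of $F$. If it is not a point, it contains the graph of $g^2$ over a nondegenerate closed interval $I$ with rational endpoints, on which $g^1\circ g^2$ is the identity. It suffices to show that this has probability zero for each such $I$.

The function $g^2$ is strictly monotone on $I$. Changing the sign of $z$ if necessary, assume it is increasing. On the rectangle $R=I\times g^2(I)$, consider the Fenchel gap
$$V(w,z)=\int_{g^1(z)}^w\big(g^2(s)-z\big)\,ds .$$
Its gradient $(g^2(w)-z,\ g^1(z)-w)$ is Lipschitz. Monotonicity gives
$$\nabla V\cdot F=-2\,|g^2(w)-z|\,|g^1(z)-w|\le-2V.$$
If $L$ is a Lipschitz constant for both $g^i$, then $V\ge|g^2(w)-z|^2/(2L)$ and $|g^1(z)-w|\le L|g^2(w)-z|$. Hence $|F|\le C\sqrt V$. Here and below, $C$ denotes a deterministic constant.

Let $p$ be the point of the graph over the midpoint of $I$. Choose $r>0$ so that the ball of radius $3r$ about $p$ lies in $R$. Take a late date $k$, work on the event $|Y_k-p|<r$, and let $\tau$ be the first later date with $|Y_\tau-p|>2r$. Put $v_t=\mathbf E[V(Y_t)1_{\tau>t}\mid\mathcal F_k]$. Taylor's formula gives
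$$v_{t+1}\le(1-2/t)v_t+C/t^2,$$
so by induction $v_t\le(kV(Y_k)+C)/t$. Summing the drift and applying Doob's inequality to the noise,
$$r\,\mathbf P(\tau<\infty\mid\mathcal F_k)\le C\sum_{t\ge k}\frac{\sqrt{v_t}}t+\frac C{\sqrt k}\le C\sqrt{V(Y_k)+1/k}.$$

Let $W$ be the event that $|Y_t-p|>2r$ infinitely often. If the limit set contains the graph over $I$, then $W$ occurs. Yet $\mathbf P(W\mid\mathcal F_k)\to0$ along a subsequence on which $Y_k\to p$. By Lévy's zero–one law, this has probability zero. ∎

*Proof of Lemma 4.4.* In this proof $a$ and $b$ are the 2 × 2 matrices of the block. Let $D_2=\operatorname{diag}(t,1)$ with $t>0$, and put $N=aD_2b^\top$. The diagonal entries of $N$ are positive, and
$$N_{12}=ta_{11}b_{21}+a_{12}b_{22},\qquad N_{21}=ta_{21}b_{11}+a_{22}b_{12}.$$
These two affine functions of $t$ have slopes of the same sign. Their roots are positive because the block is odd, and distinct because it is skew. Choose $t$ between the roots, so that $N_{12}N_{21}<0$.

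With $D_1=\operatorname{diag}(1/N_{11},1/N_{22})$, the matrix $D_1N$ has nonreal eigenvalues. A suitable positive multiple $M$ of
$$\begin{pmatrix}0&D_1a\\D_2b^\top&0\end{pmatrix}$$
therefore has eigenvalues $\pm1\pm i\omega$ with $\omega>0$. Let $q$ and $\ell$ be right and left eigenvectors for $1+i\omega$, with $\sum_j\ell_jq_j=1$. Since $\sum_j\ell_j(Mq)_j=1+i\omega$, some index $j$ has $\operatorname{Re}[\ell_j(Mq)_j]>0$.

Let $\Sigma$ apply $\tanh$ to coordinate $j$ and leave the others unchanged. The system $\dot X=\gamma\Sigma(MX)-X$ has the form (4.1). At $\gamma=1$, a pair of eigenvalues at the origin crosses the imaginary axis at positive speed, while the other pair has real part $-2$. There are no quadratic terms, so the first Lyapunov coefficient is
$$-\omega^{-1}|(Mq)_j|^2\operatorname{Re}[\ell_j(Mq)_j]<0.$$
By the Hopf bifurcation theorem (Kuznetsov, 2004, Chapters 3 and 5), there is a hyperbolic attracting periodic orbit for $\gamma$ slightly above one. ∎

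*Proof of Lemma 4.5.* We use the classical method of averaging around a family of closed orbits. That method has also been used to produce best response cycles in concave games (arXiv:2612.39751).

*Step 1: Normal form.* The hypotheses are symmetric in the players. If $(a_{jk})$ and $(b_{jk})$ were both singular, the block would not be skew, so assume that $(b_{jk})$ is nonsingular.

We may multiply a row of $(a_{jk})$, or a column of $(b_{jk})$, by a positive number. We may also reverse the sign of the same row, or the same column, in both matrices. These changes preserve the hypotheses and are absorbed by the functions and coordinates in (4.1). Thus assume
$$(a_{jk})=\begin{pmatrix}1&p\\1&p+\alpha\end{pmatrix},\qquad(b_{jk})=\begin{pmatrix}-1&-1\\-q&\beta-q\end{pmatrix}.$$
Then $\beta\ne0$, and skewness says that $\Delta=p\beta+q\alpha\ne0$.

Take $\psi_1=g$, $\psi_2=\varepsilon\psi$, $\varphi_1=h-q\eta\varphi$, $\varphi_2=\eta\varphi$, and $\delta=\varepsilon\eta d$. In the coordinates $r=v_1+pv_2$, $s=-u_1-qu_2$, $u=u_2$, $w=v_2$, the system becomes

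$$\begin{aligned}\dot r&=g(s)+p\varepsilon\psi(s+\beta u)-\delta r,&\qquad\dot u&=\eta\varphi(r+\alpha w)-\delta u,\\ \dot s&=-H(r,w)-\delta s,&\dot w&=\varepsilon\psi(s+\beta u)-\delta w,\end{aligned}\tag{A.1}$$

where $H(r,w)=h(r)+q\eta[\varphi(r+\alpha w)-\varphi(r)]$.

*Step 2: The functions.* Let $h$ be smooth and odd, with $h=0$ on $[-1,1]$ and $h'>0$ elsewhere. The *reference orbit* is the closed orbit of $\dot r=s$, $\dot s=-h(r)$ through $(-1,1)$. It consists of two flat legs, on which $|r|\le1$ and $s=\pm1$, and two turns, in whose interiors $|s|<1$. In this step, $\oint$ denotes the time integral around the reference orbit.

Choose smooth $\varphi_+,\varphi_-\ge0$ with compactly supported derivatives and $\oint\varphi_\pm(r)=1$. Let $\varphi_+$ be nondecreasing with support in $(1,\infty)$, and $\varphi_-$ nonincreasing with support in $(-\infty,-1)$. By letting $\varphi_+$ vanish until $r$ is nearly maximal, where $s^2$ is small, we ensure that
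$$\mu=\oint(\varphi_+-\varphi_-)\,s^2<0.$$
For small $\theta$, and constants $\chi,\chi'$ fixed in Step 3, put
$$\varphi=(1-\theta)\varphi_+-\varphi_-+\chi,\qquad\psi(s)=s+s^3-\operatorname{sgn}(\Delta)s^2+\chi'.$$
Then $\psi'>0$ and $\varphi'\ge0$, and $\varphi=\chi$ near $[-1,1]$. For small $\eta$, the function $h-q\eta\varphi$ is nondecreasing. When $\theta=\chi=0$, the symmetry $s\mapsto-s$ of the orbit gives

$$\Delta\oint\varphi\psi=-|\Delta|\mu>0,\qquad\oint\varphi\psi'=3\mu\ne0.\tag{A.2}$$

Given $K>0$, take a smooth, compactly supported $\Theta$ with $\Theta(0)=\Theta'(0)=0$, $\Theta''(0)=1$ and $\Theta''\ge-1/K$. For example, multiply $\sqrt{1+x^2}-1$ by a sufficiently dilated cutoff. For $k_\pm\ge0$ with $k_++k_-=K$, and small $\zeta>0$, let $g=G'$, where
$$G(s)=\frac{s^2}2+\zeta^2k_+\Theta\Big(\frac{s-1}\zeta\Big)+\zeta^2k_-\Theta\Big(\frac{s+1}\zeta\Big).$$
Then $g$ is nondecreasing, $G(\pm1)=\frac12$, $g(\pm1)=\pm1$ and $g'(\pm1)=1+k_\pm$. As $\zeta\to0$, we have $g(s)-s\to0$ uniformly, while $g'$ stays bounded and equals one outside shrinking neighborhoods of $\pm1$.

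The parameters will be fixed in the order $(\theta,\eta)$, $K$, $\zeta$, $k_\pm$, $\varepsilon$.

*Step 3: The return map.* Let $V(r,w)=\int_0^rH(r',w)\,dr'$ and $\Psi'=\psi$, and define
$$E=G(s)+V(r,w)+p\varepsilon\Psi(s+\beta u).$$
From now on, $\varphi$ and $\psi$ are evaluated at $r+\alpha w$ and $s+\beta u$. For small $w$, we have $V_w=q\eta\alpha(\varphi-\chi)$, and $V=0$ when $|r|\le1$. Differentiating along (A.1),
$$\dot E=\varepsilon\eta\big[(\Delta\varphi-q\alpha\chi)\psi-d\,(sg+rH+wV_w)\big]+O(\varepsilon^2).$$

Use $(E,w,u)$ as coordinates on the section $r=-1$, near the point $o=(\frac12,0,0)$ with $s$ near 1. The return map is smooth in $(E,w,u,\varepsilon)$ and has the form

$$E\mapsto E+\varepsilon\eta P+O(\varepsilon^2),\qquad w\mapsto w+\varepsilon Q+O(\varepsilon^2),\qquad u\mapsto u+\eta D+O(\varepsilon),\tag{A.3}$$

where
$$P=\oint(\Delta\varphi-q\alpha\chi)\psi-d\Big(2S+w\oint V_w\Big),\qquad Q=\oint\psi-\eta dwT,\qquad D=\oint\varphi .$$
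These integrals follow the solution with $\varepsilon=0$ for one circuit of the curve $G+V=E$. The duration of the circuit is $T$, and $S=\oint sg=\oint rH$ is the area it encloses. Note that $D$ does not depend on $u$.

At $o$, the motion of $(r,s)$ depends only on $g$ and $h$. Choose $\chi$ so that $D(o)=0$, then $\chi'$ so that $Q(o)=0$, and then $d$ so that $P(o)=0$. Let $J$ be the Jacobian of $(P,Q,D)$ at $o$, with columns $J_E,J_w,J_u$, and put
$$\sigma=\eta D_EP_u+D_wQ_u.$$

*Step 4: Choosing the slopes.* We claim that the parameters can be chosen so that

$$d>0,\qquad\sigma<0,\qquad-4\eta dT<\Lambda<0,\quad\text{where }\Lambda=\eta\det J/|\sigma|.\tag{A.4}$$

When $\varepsilon=0$, the variable $s$ is constant on each flat leg, at the root $s_\pm(E)$ of $G(s)=E$. There $\varphi=\chi$, $V_w=0$ and $\dot u=\eta\chi$, so none of the integrands depends on $r$. The legs last $\tau_\pm=2/|g(s_\pm)|$. At $E=\frac12$,
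$$s_\pm=\pm1,\qquad s_\pm'=\pm1,\qquad\tau_\pm=2,\qquad\tau_\pm'=-2(1+k_\pm).$$

Regard $(P,Q,D)$ as a function of $(E,w,u,\tau_+,\tau_-)$, by giving the flat legs arbitrary durations and leaving $S(E,w)$ unchanged. As $\zeta\to0$, this function and its first derivatives at $(o,2,2)$ converge to those for $g(s)=s$, uniformly in $k_\pm$. To see this, note that the trajectories converge uniformly, so that $\chi,\chi',d$ converge, as do $S_E=T$ and $S_w=-\oint V_w$. On the turns, $g'(s(t))\to1$ boundedly and almost everywhere. By Gronwall's inequality, the solutions of the variational equations converge there. Each turn ends transversally, so the derivatives of its duration converge as well.

Let a superscript 0 refer to $g(s)=s$, and let $c_\pm$ be the derivative of $(P,Q,D)$ with respect to $\tau_\pm$ in that case. The chain rule gives, uniformly in $k_\pm$,

$$J\to\big(J_E^0-2k_+c_+-2k_-c_-,\ J_w^0,\ J_u^0\big)\qquad(\zeta\to0).\tag{A.5}$$

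The third coordinate of each $c_\pm$ is $\chi^0=\theta/T^0$.

The quantities $d^0$, $J^0$ and $c_\pm$ are continuous in $(\theta,\eta)$, including at $(0,0)$. At that point, (A.2) and the definitions give
$$d^0>0,\qquad P_u^0=3\beta\Delta\mu\ne0,\qquad D_w^0=\alpha\oint\varphi',\qquad c_\pm=(0,\psi(\pm1),0).$$
Here $\oint\varphi'>0$. Also $\psi(-1)<0<\psi(1)$, because $\psi$ is increasing with mean zero. If $\alpha\neq0$, the two numbers
$$\det(c_\pm,J_w^0,J_u^0)=\psi(\pm1)P_u^0D_w^0$$
are therefore nonzero and of opposite signs.

Fix $\eta>0$ and $\theta\ne0$ small enough to preserve these strict signs, with $\theta P_u^0>0$. By (A.5), $\sigma\to\sigma^0-2\eta\chi^0P_u^0K$. Take $K$ large and then $\zeta$ small. Then $d>0$ and $\sigma<0$ along the whole segment $k_++k_-=K$. There are two cases.

- If $\alpha\ne0$, then (A.5) shows, for $K$ large and $\zeta$ small, that $\det J$ has opposite signs at the two ends of the segment. Along the segment, $\Lambda$ is continuous and $dT$ is bounded away from zero. Choose $k_\pm$ so that $\Lambda$ is negative and sufficiently close to zero.
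- If $\alpha=0$, then $J_w=(0,-\eta dT,0)$. Hence $\det J=dT\sigma$ and $\Lambda=-\eta dT$ for every $k_\pm$.

This proves (A.4).

*Step 5: The multipliers.* Divide the three fixed-point equations for (A.3) by $\varepsilon\eta$, $\varepsilon$ and $\eta$, respectively. They extend smoothly to $\varepsilon=0$, where they read $(P,Q,D)=0$. Since $\det J\ne0$, the implicit function theorem gives a fixed point within $O(\varepsilon)$ of $o$. This is a periodic orbit of (A.1).

Its nontrivial multipliers are $1+\lambda$, where, by (A.3) and $D_u=0$,
$$\lambda^3+O(\varepsilon)\lambda^2+\big(\varepsilon\eta|\sigma|+O(\varepsilon^2)\big)\lambda-\varepsilon^2\eta^2\det J+O(\varepsilon^3)=0.$$
Rescaling $\lambda$ by $\varepsilon$ shows that there is a real root $\varepsilon\Lambda+o(\varepsilon)$. Rescaling by $\sqrt\varepsilon$ shows that the other two roots are a conjugate pair $\pm i\sqrt{\varepsilon\eta|\sigma|}+o(\sqrt\varepsilon)$. Since $\Lambda<0$, the real multiplier lies in $(0,1)$.

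The field (A.1) has divergence $-4\delta$. By Liouville's formula, the product of the multipliers is $1-4\varepsilon\eta dT+o(\varepsilon)$. Each member of the conjugate pair therefore has squared modulus
$$1-\varepsilon(4\eta dT+\Lambda)+o(\varepsilon).$$
By (A.4), this is less than one for small $\varepsilon>0$. ∎

## References

Benaïm, M. (1999). "Dynamics of Stochastic Approximation Algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math. **1709**, 1–68.

Benaïm, M., and Faure, M. (2012). "Stochastic Approximation, Cooperative Dynamics and Supermodular Games," *Ann. Appl. Probab.* **22**, 2133–2164.

Benaïm, M., and Hirsch, M. W. (1999). "Mixed Equilibria and Dynamical Systems Arising from Fictitious Play in Perturbed Games," *Games Econ. Behav.* **29**, 36–72.

Berger, U. (2005). "Fictitious Play in 2 × n Games," *J. Econ. Theory* **120**, 139–154.

Bravo, M., and Faure, M. (2015). "Reinforcement Learning with Restrictions on the Action Set," *SIAM J. Control Optim.* **53**, 287–312.

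"Continuous Best-Response Dynamics in Concave Games" (2026). arXiv:2612.39751.

Ellison, G., and Fudenberg, D. (2000). "Learning Purified Mixed Equilibria," *J. Econ. Theory* **90**, 84–115.

Fudenberg, D., and Kreps, D. M. (1993). "Learning Mixed Equilibria," *Games Econ. Behav.* **5**, 320–367.

Harsanyi, J. (1973). "Games with Randomly Disturbed Payoffs: A New Rationale for Mixed-Strategy Equilibrium Points," *Int. J. Game Theory* **2**, 1–23.

Hofbauer, J., and Hopkins, E. (2005). "Learning in Perturbed Asymmetric Games," *Games Econ. Behav.* **52**, 133–152.

Hofbauer, J., and Sandholm, W. H. (2002). "On the Global Convergence of Stochastic Fictitious Play," *Econometrica* **70**, 2265–2294.

Kaniovski, Y. M., and Young, H. P. (1995). "Learning Dynamics in Games with Stochastic Perturbations," *Games Econ. Behav.* **11**, 330–363.

Kuznetsov, Y. A. (2004). *Elements of Applied Bifurcation Theory*, 3rd ed. New York: Springer.

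Liang, H., Mohammadi, S., and Zhang, K. (2026). "Fictitious Play When Agents Are Not Expected-Utility Maximizers: A Geometric Analysis in 2-Action Games," arXiv:2611.17286.

Monderer, D., and Shapley, L. S. (1996). "Fictitious Play Property for Games with Identical Interests," *J. Econ. Theory* **68**, 258–265.
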